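# THE BEST BASIS FOR DEMIXING IN POISSON MIXTURE MODELS

Claude

*Autonomous unpublished manuscript*

Let $X_1,\dots,X_n$ be independent counts from a Poisson mixture whose mixing density $f$ is supported on a known interval $[a,b]$. Every orthonormal basis of entire functions gives a series estimator of $f$, and we ask which basis is best. For square integrable $f$ with a positive limit at $b$, we find the least integrated variance of an estimator with $m+1$ terms, up to a factor $1+o(1)$, and a basis that attains it. Thinning the counts with retention probability $(b-a)/2b$ attains it up to a constant. Orthonormal polynomials exceed it by a factor of order $m^{-1/4}\exp\{(b-a)\sqrt{m/b}\}$.

As a result, over Sobolev balls of integer order the thinned estimator outperforms the polynomial estimator while using a vanishing fraction of the sample. Over ellipsoids of analytic densities the polynomial estimator misses the minimax rate, however its terms are selected. The thinned coefficients attain that rate on every Legendre ellipsoid whose semiaxes $u_k$ decrease and satisfy $\sum ku_k^2<\infty$. They do so adaptively when $u_k/u_{k+1}$ is bounded.

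*AMS subject classifications.* Primary 62G07; secondary 62G20, 42C05.

*Key words and phrases.* Poisson mixtures, demixing, binomial thinning, orthonormal series, minimax risk, adaptive estimation.

## 1. Introduction

Suppose that $X_1,\dots,X_n$ are drawn independently from
$$P[X=x]=\pi_x(f)=\frac1{x!}\int_a^b t^xe^{-t}f(t)\,dt,\tag{1}$$
where $0\le a<b<\infty$ are known, and that $f$ is to be estimated in mean integrated squared error (MISE). Walter (1985) used Laguerre series for this problem, and Zhang (1995) and Loh and Zhang (1996) used kernels. Hengartner (1997) showed how to estimate the coefficients of $f$ in a general analytic orthonormal basis. He then chose the orthonormal polynomials, whose coefficient estimators have all moments. With $\log n/\log\log n$ terms, his estimator is rate optimal over all Sobolev balls of integer order at once.

Roueff and Rydén (2005) developed a general theory of projection estimators, which for (1) leads to the span of the functions $t^ke^{-t}$. They proved asymptotic minimax efficiency over certain classes with polynomially decreasing approximation errors. Later work treats other mixands [Rebafka and Roueff (2015)], the half-line [Comte and Genon-Catalot (2015)], growing exposure times [Fathallah (2026)] and mixing densities that are themselves gamma mixtures [Kim (2026)]. In this literature the basis is fixed in advance, and to our knowledge it has not been optimized.

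In this paper we minimize the integrated variance over all bases (Theorem 2.1). Neither of the two standard choices is within a constant factor of the minimum. They are the end members, $\tau=0$ and $\tau=1$, of the family of spans of $t^ke^{-\tau t}$, where $\tau$ is the retention probability in a binomial thinning of the counts. Exactly one member, $\tau=(b-a)/2b$, has variance of the least possible order. A small Gaussian correction to it attains the best constant.

Section 3 compares these bases with arbitrary estimators. On Sobolev balls the polynomial basis loses in the second-order term of the risk, and the loss is equivalent to discarding almost all of the sample. On smoother classes it loses the rate, while the thinned coefficients do not. Section 4 determines how far adaptation extends. On ellipsoids with semiaxes $\exp(-Lk^\gamma)$, $0<\gamma\le1$, the automatic adaptation found by Hengartner is possible exactly when $\gamma\le1/2$. A threshold estimator in the thinned basis adapts over the whole range.

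The variance computation is an eigenvalue problem in the space of Bargmann (1961). For related Toeplitz operators, Filonov and Pushnitski (2006) and Pushnitski and Rozenblum (2007) found the $m$th root asymptotics of the eigenvalues in terms of logarithmic capacity; see also Widom (1964). All the bases compared here have the same $m$th root asymptotics, so a finer analysis is needed. Our lower bound on the variance uses the method of prescribed zeros from the theory of widths [Fisher and Micchelli (1980)].

## 2. Orthonormal function estimators

Norms, inner products and distances are those of $\mathscr L_2[a,b]$. The space of polynomials of degree at most $m$ is $\mathscr P_m$. Put
$$c=\frac{a+b}2,\qquad h=\frac{b-a}2,\qquad \tau_*=\frac hb,\qquad v_0=1,\qquad v_m=(m-1)!\Big(\frac{4b}{h^2}\Big)^m .$$
Then $v_{m+1}/v_m\asymp m$, so $\sum_{k\le m}v_k\sim v_m$. The uniform density is $f_0=1/(2h)$, and $g^\circ=g-f_0\int g$. Constants $C$ may depend on $a$, $b$, $\tau$ and the class of densities, but not on $m$ or $n$.

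### 2.1. Estimating the coefficients

For an entire function $\phi$, always taken real on the real line, define $\xi_\phi$ and $Q_f$ by
$$e^t\phi(t)=\sum_{x\ge0}\xi_\phi(x)\frac{t^x}{x!},\qquad Q_f(\phi)=E_f[\xi_\phi(X)^2].$$
If $Q_f(\phi)<\infty$, then $\xi_\phi(X)$ is unbiased for $\langle f,\phi\rangle$. An orthonormal system $\phi_0,\dots,\phi_m$ of such functions gives Hengartner's estimator
$$\hat f_m=\sum_{k\le m}\hat\theta_k\phi_k,\qquad \hat\theta_k=\frac1n\sum_{i\le n}\xi_{\phi_k}(X_i),$$
where $\hat\theta_k$ estimates $\theta_k=\langle f,\phi_k\rangle$. If $S_m$ is the span of the system, then
$$E_f\|\hat f_m-f\|^2=\operatorname{dist}(f,S_m)^2+\frac{V_m(f)}n,\qquad V_m(f)=\sum_{k\le m}\operatorname{Var}_f\xi_{\phi_k}(X).\tag2$$
We set $V_m(f)=\infty$ if some $Q_f(\phi_k)$ is infinite.

For $0\le\tau\le1$, let $\phi^\tau_0,\phi^\tau_1,\dots$ be the complete basis obtained by orthonormalizing $t^je^{-\tau t}$, $j\ge0$. A superscript $\tau$ refers to this basis, so that $S^\tau_m=e^{-\tau t}\mathscr P_m$. The statistic belonging to $t^je^{-\tau t}$ is
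$$x(x-1)\cdots(x-j+1)(1-\tau)^{x-j}.\tag3$$
For $\tau>0$, this is $j!\,\tau^{-j}$ times the probability that $j$ out of $x$ events survive when each is retained with probability $\tau$. Thus $\hat f_m^\tau$ uses the expected frequencies of $0,\dots,m$ in the thinned sample. The case $\tau=1$ uses the raw frequencies, and $\tau=0$ uses the factorial moments.

Since a variance is a minimal mean square,
$$f\le Bf_0\ \Rightarrow\ \operatorname{Var}_f\xi\le B\operatorname{Var}_{f_0}\xi,\qquad f\ge \tfrac12f_0\ \Rightarrow\ \operatorname{Var}_f\xi\ge\tfrac12\operatorname{Var}_{f_0}\xi.\tag4$$

### 2.2. The least integrated variance

The main theorem is proved in the Appendix. The modified Bessel function of order zero is denoted by $I_0$.

**THEOREM 2.1.** *Let $f$ be a square integrable density with a finite limit $f(b)>0$ at $b$, and put*
$$\lambda_m(f)=\frac{b f(b)}{\pi h}\,e^{-h^2/b}\,v_m .$$
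*As $m\to\infty$, the following hold.*

(i) *The infimum of $V_m(f)$ over all orthonormal systems of $m+1$ entire functions is asymptotic to $\lambda_m(f)$. There is a complete orthonormal basis, depending only on $a$ and $b$, with $V_m(f)\sim\lambda_m(f)$ for every such $f$.*

(ii) $V_m^{\tau_*}(f)\sim I_0(h^2/2b)\,\lambda_m(f)$.

(iii) *For $\tau\ne\tau_*$,*
$$V_m^\tau(f)\asymp m^{-1/4}\exp\big\{2|\tau-\tau_*|\sqrt{bm}\big\}\,\lambda_m(f).$$

**REMARKS.**

1. The exponent in (iii) is $(b-a)\sqrt{m/b}$ for the polynomials and $(b+a)\sqrt{m/b}$ for the raw frequencies.

2. The basis in (i) is obtained by orthonormalizing $\phi_k^{\tau_*}(t)\exp\{h^2(t-c)^2/(4b^2k)\}$, with the Gaussian factor omitted for small $k$. On $[0,1]$ we have $\tau_*=1/2$, and the constant in (ii) is below $1.004$.

3. The value of $\tau_*$ has a geometric meaning. The variance is essentially an integral of $|\phi|^2$ over the complex plane against a Gaussian weight centered at $b$. The factor $e^{-\tau t}$ moves this center to $(1-\tau)b$. The best choice moves it to $c$, the limiting mean of the zeros of $\phi^\tau_m$.

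### 2.3. The integrated squared bias

For an integer $\nu\ge1$ and $M>0$, let $\mathscr G_{\nu,M}$ be the Sobolev ball of densities with $\|f^{(\nu)}\|^2\le M$. Write $q_k=\phi_k^0$ for the orthonormal polynomials and $\alpha_k=\langle f,q_k\rangle$. For a sequence $u$ with
$$u_1\ge u_2\ge\dots>0,\qquad \sum_k ku_k^2<\infty,\tag5$$
let $\mathscr E(u)$ be the ellipsoid of densities with $\sum_{k\ge1}\alpha_k^2/u_k^2\le1$. Condition (5) is assumed throughout, and it implies $mu_m\to0$.

Both classes are uniformly bounded. For $\mathscr E(u)$ this follows from $\|q_k\|_\infty^2=(2k+1)/2h$. A member of $\mathscr G_{\nu,M}$ is a bounded Taylor remainder plus a polynomial of degree below $\nu$ with bounded $\mathscr L_1$ norm.

**THEOREM 2.2.** *Let $0\le\tau\le1$ and $m\to\infty$.*

(i) $\sup_{f\in\mathscr G_{\nu,M}}\operatorname{dist}(f,S_m^\tau)^2=Mh^{2\nu}m^{-2\nu}\{1+O(m^{-2/3})\}$.

(ii) *If $u_k/u_{k+1}$ is bounded, then $\sup_{f\in\mathscr E(u)}\operatorname{dist}(f,S^\tau_m)=O(u_m)$. If $u_k/u_{k+1}\to1$, this supremum is at most $\{1+o(1)\}u_m$.*

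**PROOF.** Multiply $p\in\mathscr P_k$ by $e^{-\tau(t-c)}$ and by the Taylor polynomial of degree $j$ of $e^{\tau(t-c)}$ at $c$. This gives
$$\operatorname{dist}(p,S^\tau_{k+j})\le\epsilon_j\|p\|,\qquad \epsilon_j=e^{2h}h^{j+1}/(j+1)!.\tag6$$

For (i), use the classical identity
$$\sum_{k\ge\nu}\frac{(k+\nu)!}{(k-\nu)!}\,\alpha_k^2=\int_a^b\{(t-a)(b-t)\}^\nu f^{(\nu)}(t)^2\,dt .$$
The right side is at most $Mh^{2\nu}$, so $\operatorname{dist}(f,\mathscr P_m)^2\le Mh^{2\nu}m^{-2\nu}\{1+O(1/m)\}$. By (6),
$$\operatorname{dist}(f,S_m^\tau)\le\operatorname{dist}(f,\mathscr P_{m-j})+\epsilon_j\|f\|,$$
and $j=\lfloor m^{1/3}\rfloor$ gives the upper bound. For the lower bound take $g$ from Lemma A.5. Then $f_0+g^\circ\in\mathscr G_{\nu,M}$ for large $m$, and its distance from $S_m^\tau$ is at least $\|g\|-C\epsilon_m$.

For (ii), put $u_0=\alpha_0=(2h)^{-1/2}$ and choose $B$ with $u_k\le Bu_{k+1}$ for all $k\ge0$. Apply (6) to each $q_k$ with $k<m-J$. For fixed $J$ and $m>J$,
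$$\operatorname{dist}(f,S_m^\tau)\le u_{m-J}+u_m\sum_{j>J}\epsilon_jB^j .$$
The series converges. Take $J=0$ for the first claim, and let $m\to\infty$ and then $J\to\infty$ for the second. □

## 3. Optimal rate of convergence

Let $K=K_n$ be the largest $m$ with $v_m\le n$. Then $K\sim\log n/\log\log n$. Minimax risks are taken over all estimators.

**THEOREM 3.1.** *Let $\nu\ge1$ be an integer. The minimax MISE over $\mathscr G_{\nu,M}$ is*
$$Mh^{2\nu}K^{-2\nu}\{1+O(K^{-2/3})\},\tag7$$
*and the maximal MISE of $\hat f^{\tau_*}_{K-2\nu-1}$ also has this form. For $\tau\ne\tau_*$,*
$$\min_m\sup_{f\in\mathscr G_{\nu,M}}E_f\|\hat f^\tau_m-f\|^2=Mh^{2\nu}K^{-2\nu}\Big\{1+\frac{4\nu\sqrt b\,|\tau-\tau_*|+o(1)}{\sqrt K\log K}\Big\}.\tag8$$

For ellipsoids, let $R_n(u)$ be the minimax MISE over $\mathscr E(u)$. Let $N=N_n(u)$ be the largest $m$ with $v_m\le nu_m^2$, so that $N\to\infty$. Let $\tilde f_m$ be the polynomial of degree at most $m$ with $\langle\tilde f_m,\phi_k^{\tau_*}\rangle=\hat\theta_k^{\tau_*}$ for all $k\le m$.

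**THEOREM 3.2.** *For every $u$ satisfying (5),*
$$R_n(u)\asymp v_N/n+u_{N+1}^2,\tag9$$
*and $\tilde f_N$ attains this rate. If $u_k/u_{k+1}\to1$, then $R_n(u)\sim u_N^2$, and $\hat f^{\tau_*}_{N-1}$ is asymptotically minimax.*

**THEOREM 3.3.** *Let $\tau\ne\tau_*$, and suppose that $u$ satisfies (5) and*
$$\frac{\sqrt k}{\log k}\,\log\frac{u_k}{u_{k+1}}\to\infty .$$
*Let $\hat f=\sum_{k\in\hat A}\hat\theta^\tau_k\phi_k^\tau$, where the finite set $\hat A$ may depend on the data in any way. Then the ratio of the maximal MISE of $\hat f$ over $\mathscr E(u)$ to $R_n(u)$ tends to infinity. If $u_k=\exp(-Lk^\gamma)$ with $L>0$ and $1/2<\gamma\le1$, the logarithm of this ratio is at least*
$$\{4\gamma L\sqrt b\,|\tau-\tau_*|+o(1)\}\,N^{\gamma-1/2}/\log N .$$

**REMARKS.**

1. Let $0<\kappa<(b-a)/\sqrt b$ and $n'=\lfloor ne^{-\kappa\sqrt K}\rfloor$. Then $K_{n'}=K-\{\kappa+o(1)\}\sqrt K/\log K$. Compare (7) at $n'$ with (8) at $n$ and $\tau=0$. For large $n$, the thinned estimator based on $n'$ observations has smaller maximal MISE over $\mathscr G_{\nu,M}$ than the polynomial estimator based on all $n$, for any nonrandom number of terms.

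2. The ellipsoids are defined in the polynomial basis, yet that basis can fail on them. For the analytic densities given by $u_k=e^{-Lk}$, it misses the minimax rate by a factor exceeding every power of $\log n$.

3. Theorem 3.2 also covers entire densities. For $u_k=(k!)^{-s}$ with $s>0$, it gives $R_n(u)=n^{-2s/(2s+1)+o(1)}$.

As in Hengartner (1997) and Roueff and Rydén (2005), the lower bounds use two densities. Their perturbations leave the first Poisson probabilities unchanged, whereas ours preserve the first probabilities of the thinned counts, up to a negligible centering. Define
$$\chi^2(g)=\sum_x\pi_x(g)^2/\pi_x(f_0).$$
If $f_0+g$ and $f_0-g$ are densities, then every estimator satisfies
$$\max_{f=f_0\pm g}E_f\|\hat f-f\|^2\ge\|g\|^2\big\{1-(e^{n\chi^2(g)}-1)^{1/2}\big\}.\tag{10}$$
Indeed, the two losses sum to at least $2\|g\|^2$. Each of the two sample distributions is within total variation distance $\frac12(e^{n\chi^2(g)}-1)^{1/2}$ of the one under $f_0$.

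**LEMMA 3.4.** *For large $m$, every $g$ orthogonal to $S^{\tau_*}_{m-1}$ satisfies*
$$\chi^2(g^\circ)+\Big(\int g\Big)^2=\chi^2(g)\le C\|g\|^2/v_m .$$
*In particular, there is $g_m\in\mathscr P_m$ with $\int g_m=0$, $\|g_m\|=1$ and $\chi^2(g_m)\le C/v_m$.*

**PROOF.** The equality follows from $\sum_x\pi_x(g)=\int g$. If $\xi_\phi$ has finite support, Lemma A.3(i) gives
$$\Big\{\sum_x\xi_\phi(x)\pi_x(g)\Big\}^2=\langle\phi,g\rangle^2\le\|g\|^2\operatorname{dist}(\phi,S_{m-1}^{\tau_*})^2\le \frac{C\|g\|^2}{v_m}\sum_x\xi_\phi(x)^2\pi_x(f_0).$$
Maximizing over $\xi_\phi$ proves the inequality. By counting dimensions, $\mathscr P_m$ contains a unit vector $g$ orthogonal to $S^{\tau_*}_{m-1}$. Since $\|g^\circ\|\to1$, we may take $g_m=g^\circ/\|g^\circ\|$. □

Any $p\in\mathscr P_m$ satisfies $\|p\|_\infty\le(m+1)\|p\|/\sqrt{2h}$. Because $mu_m\to0$, for large $m$ we have
$$p\in\mathscr P_m,\ \ \textstyle\int p=0,\ \ \|p\|\le u_m\quad\Longrightarrow\quad f_0+p\in\mathscr E(u)\ \text{ and }\ f_0+p\ge f_0/2.\tag{11}$$

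**PROOF OF THEOREM 3.1.** Take $g$ from Lemma A.5 with $\tau=\tau_*$ and $m=K$. Since $n<v_{K+1}$, Lemma 3.4 gives $n\chi^2(g^\circ)=O(K^{-2})$ and $\|g^\circ\|^2=\|g\|^2\{1+O(1/n)\}$. Applying (10) to $g^\circ$ proves the lower bound in (7).

For $m=K-2\nu-1$ and $\tau=\tau_*$, the variance term in (2) is $O(K^{-2\nu-1})$, by (4) and Theorem 2.1(ii). Theorem 2.2(i) then gives the upper bound.

For (8), put $\kappa_0=2\sqrt b\,|\tau-\tau_*|$ and $m_\kappa=K-\lfloor\kappa\sqrt K/\log K\rfloor$, with $\kappa>0$. Theorem 2.1(iii) and $v_K\le n<v_{K+1}$ yield
$$\log\{V^\tau_{m_\kappa}(f_0)/n\}=\{\kappa_0-\kappa+o(1)\}\sqrt K .$$
By Theorem 2.2(i), the maximal squared bias at $m_\kappa$ is
$$Mh^{2\nu}K^{-2\nu}\Big\{1+\frac{2\nu\kappa+o(1)}{\sqrt K\log K}\Big\}.$$
If $\kappa>\kappa_0$, the variance at $m_\kappa$ is negligible uniformly over the ball, by (4). If $\kappa<\kappa_0$, every $m\ge m_\kappa$ has a variance term tending to infinity at $f_0$, and every $m\le m_\kappa$ has at least the displayed bias. Let $\kappa\to\kappa_0$. □

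**PROOF OF THEOREM 3.2.** Let $\Pi$ be the orthogonal projection onto $S_m^{\tau_*}$, and let $w=e^{-\tau_*(t-c)}$. For nonzero $p\in\mathscr P_m$,
$$\|\Pi p\|\ge\langle p,wp\rangle/\|wp\|\ge e^{-2h}\|p\|.$$
Hence $\tilde f_m$ is well defined. If $f_m$ is the projection of $f$ onto $\mathscr P_m$, then
$$\Pi(\tilde f_m-f_m)=(\hat f_m^{\tau_*}-\Pi f)+\Pi(f-f_m).$$
On $\mathscr E(u)$ we have $\|f-f_m\|\le u_{m+1}$. By (4) and Theorem 2.1(ii), for all $m$,
$$\sup_{f\in\mathscr E(u)}E_f\|\tilde f_m-f\|^2\le C(v_m/n+u_{m+1}^2).\tag{12}$$

For the lower bound, consider the two pairs $(m,\theta)=(N,\sqrt{v_N/n})$ and $(N+1,u_{N+1})$. Both satisfy $\theta\le u_m$ and $n\theta^2\le v_m$. Apply (10) and (11) to $g=\epsilon\theta g_m$, with $\epsilon>0$ small and fixed. This proves (9).

Now suppose that $u_k/u_{k+1}\to1$. For $g=u_{N+2}g_{N+2}$ we have $n\chi^2(g)\le Cv_{N+1}/v_{N+2}\to0$, so $R_n(u)\ge\{1-o(1)\}u_N^2$. The estimator $\hat f_{N-1}^{\tau_*}$ has variance term $O(v_{N-1}/n)=o(u_N^2)$. Its squared bias is at most $\{1+o(1)\}u_N^2$, by Theorem 2.2(ii). □

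We record two consequences of (9) and the definition of $N$:
$$R_n(u)\le Cu_N^2,\qquad R_n(u)\le Cv_{N+1}/n.\tag{13}$$

**PROOF OF THEOREM 3.3.** Fix $0<\kappa<2\sqrt b\,|\tau-\tau_*|$ and put $m=N-\lfloor\kappa\sqrt N/\log N\rfloor$. The polynomial $p=e^{\tau(t-c)}\phi_m^\tau$ satisfies $\|p\|\le e^h$ and $\langle p,\phi_m^\tau\rangle\ge e^{-h}$. Also $\langle f_0,\phi_m^\tau\rangle\to0$, by Bessel's inequality. For large $m$ and a suitable sign, the density $f=f_0\pm e^{-h}u_mp^\circ$ therefore has $|\theta_m^\tau|\ge e^{-2h}u_m/2$. It satisfies the conclusion of (11).

Let $\sigma^2$ be the variance under $f$ of the statistic belonging to $\phi^\tau_m$. By (4), $\sigma^2\ge\frac12\{V_m^\tau(f_0)-V^\tau_{m-1}(f_0)\}$. Theorem 2.1(iii) then gives
$$\sigma^2\ge v_{N+1}e^{\epsilon\sqrt N}$$
for some $\epsilon>0$ and large $n$.

The error $Z=\hat\theta_m^\tau-\theta_m^\tau$ has variance $\sigma^2/n$. Since $n\ge v_m$ and $\sigma^2\ge v_m$ for large $n$, Lemma A.4 gives
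$$EZ^4\le3\sigma^4/n^2+o(v_m^3)/n^3\le4\sigma^4/n^2 .$$
By the Paley–Zygmund inequality, $Z^2\ge\sigma^2/2n$ with probability at least $1/16$.

Whether or not $m\in\hat A$, the loss is at least $\min\{Z^2,(\theta^\tau_m)^2\}$. By (13),
$$\frac{E_f\|\hat f-f\|^2}{R_n(u)}\ge C^{-1}\min\Big\{\frac{u_m^2}{u_N^2},\ e^{\epsilon\sqrt N}\Big\},$$
which tends to infinity under the hypothesis on $u$. If $u_k=\exp(-Lk^\gamma)$, then
$$\log(u_m^2/u_N^2)\sim2\gamma L\kappa N^{\gamma-1/2}/\log N=o(\sqrt N).$$
Let $\kappa$ increase to $2\sqrt b\,|\tau-\tau_*|$. □

## 4. Adaptation

Define the threshold estimator
$$f_n^*=\sum_{k\le K}\hat\theta_k^{\tau_*}\,\mathbf 1\{|\hat\theta_k^{\tau_*}|>s_k\}\,\phi_k^{\tau_*},\qquad s_k=(\log n)\sqrt{v_k/n}.$$
It requires only $a$ and $b$. Thresholding usually costs a logarithmic factor [Donoho and Johnstone (1994)]. Here that factor is absorbed by giving up three terms.

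**THEOREM 4.1.** *Let $u$ satisfy (5).*

(i) *If $u_k/u_{k+1}$ is bounded, then $f_n^*$ is rate optimal over $\mathscr E(u)$, and its MISE at $f_0$ is $o(R_n(u))$. If $u_k/u_{k+1}\to1$, it is asymptotically minimax.*

(ii) *If $u_k/u_{k+1}$ is unbounded, no estimator whose MISE at $f_0$ is $o(R_n(u))$ is rate optimal over $\mathscr E(u)$.*

Call an estimator *linear* if it has the form $n^{-1}\sum_i\zeta_n(t,X_i)$. Every series estimator with a nonrandom number of terms is linear. Write $\mathscr E_{\gamma,L}$ for the ellipsoid with $u_k=\exp(-Lk^\gamma)$.

**THEOREM 4.2.** (i) *Let $0\le\tau\le1$ and $m=K-\lfloor(K/\log K)^{1/2}\rfloor$. Then $\hat f_m^\tau$ is asymptotically minimax over every $\mathscr E_{\gamma,L}$ with $0<\gamma\le1/2$ and $L>0$.*

(ii) *If $1/2<\gamma\le1$ and $0<L<L'$, no linear estimator is rate optimal over both $\mathscr E_{\gamma,L}$ and $\mathscr E_{\gamma,L'}$.*

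**REMARKS.**

1. On this scale of ellipsoids, the polynomial basis and the nonrandom choice of $m$ break down at the same exponent, $\gamma=1/2$. Butucea and Tsybakov (2008) found an analogous boundary for a universal bandwidth in supersmooth deconvolution.

2. The proof of Theorem 4.1(ii) is a constrained risk argument in the manner of Brown and Low (1996).

**PROOF OF THEOREM 4.1.** Drop the superscript $\tau_*$, let $f\le Bf_0$, and put $Z_k=\hat\theta_k-\theta_k$. By (4) and Theorem 2.1(ii), $\operatorname{Var}_f\xi_{\phi_k}\le Cv_k$. By Lemma A.4,
$$s_k\sup_x|\xi_{\phi_k}(x)|\le Cv_k\,(k+1)2^{-k}(\log n)\sqrt{v_k/n}.$$
This is $O(v_k)$ uniformly in $k\le K$. For $k\ge\sqrt{\log n}$, use the factor $2^{-k}$ and $v_k\le n$. For smaller $k$, use $v_k=n^{o(1)}$.

Bernstein's inequality now gives $P[|Z_k|>s_k/2]\le2\exp\{-(\log n)^2/C\}$. Since $|Z_k|\le Cn$, the union of these events contributes $o(1/n)$ to the MISE. Outside it, the error in the $k$th coefficient is at most $\min(|\theta_k|,3s_k/2)$. Therefore
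$$E_f\|f_n^*-f\|^2\le\operatorname{dist}(f,S_m)^2+C(\log n)^2v_m/n\qquad(m\le K).\tag{14}$$

If $u_k/u_{k+1}$ is bounded, then $R_n(u)\asymp u_N^2$, $N\le K$ for large $n$, and $N\sim\log n/\log\log n$. For $m=N-3$, the last term of (14) is
$$O\{(\log n)^2N^{-3}u_N^2\}=o(u_N^2).$$
Theorem 2.2(ii) proves the claims about the maximal risk. The claim at $f_0$ follows from (6), because $\epsilon_{N-3}=o(u_N)$.

For (ii), fix $\Lambda>1$ and let $m\to\infty$ along a sequence with $u_m/u_{m+1}\to\infty$. Put $n=\lceil\Lambda v_m/u_m^2\rceil$. By (12), eventually $R_n(u)\le Cu_m^2/\Lambda$, with $C$ independent of $\Lambda$.

Let $f=f_0+u_mg_m$. As $n\chi^2(u_mg_m)$ is bounded, the sample distributions under $f$ are contiguous to those under $f_0$. Suppose that the MISE of $\hat f$ at $f_0$ is $o(R_n(u))$. Then $\|\hat f-f_0\|\le u_m/2$ with probability tending to one under $f_0$, and hence under $f$. Its MISE at $f$ is thus eventually at least $u_m^2/5\ge\Lambda R_n(u)/(5C)$. Since $\Lambda$ is arbitrary, $\hat f$ is not rate optimal. □

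**PROOF OF THEOREM 4.2.** In (i), Theorem 2.1 and (4) bound the variance term by
$$\exp\{-(1+o(1))\sqrt{K\log K}\}=o(u_K^2).$$
Since $\gamma\le1/2$, we have $u_m\sim u_K$, and $u_K\le u_N$. Theorems 2.2(ii) and 3.2 complete the proof.

In (ii), let $u,N$ and $u',N'$ correspond to $L$ and $L'$. Then $N'\le N$ and $N'\sim N$. By the definitions of $N$ and $N'$,
$$\frac{v_{N+1}}{v_{N'}}>\frac{u_{N+1}^2}{(u'_{N'})^2}=\exp\big[\{2(L'-L)+o(1)\}N^\gamma\big].$$
Hence $N-N'\ge N^\gamma/(C\log N)$. With $m=N'+2$, it follows that
$$\log(u_m/u_N)\ge N^{2\gamma-1}/(C\log N)\to\infty .$$

Suppose that a linear estimator is rate optimal over $\mathscr E_{\gamma,L'}$. By (13),
$$\int\operatorname{Var}_{f_0}\zeta_n(t,X)\,dt\le Cv_{N'+1}.$$
Its mean under $f$ is $Af=\sum_x\zeta_n(\cdot,x)\pi_x(f)$. Since $\int g_m=0$, the Cauchy–Schwarz inequality gives
$$\|Ag_m\|^2\le Cv_{N'+1}\chi^2(g_m)\to0.$$
The biases at $f_0\pm u_mg_m\in\mathscr E_{\gamma,L}$ differ by $2u_m(Ag_m-g_m)$, so one of them has norm at least $\{1-o(1)\}u_m$. By (13), the estimator is not rate optimal over $\mathscr E_{\gamma,L}$. □

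## APPENDIX

We first prove Theorem 2.1, which takes three lemmas. Two estimates used in Sections 2–4 follow. For an entire function $\phi$, define $F$ by
$$\phi(c+z)=e^{-\tau_*z}F(z).$$
Area measure in the complex plane is written $dA$.

**LEMMA A.1.** *Let $f$ be as in Theorem 2.1, and put $\beta=bf(b)e^{-h^2/b}$. There is an integrable function $\Omega\ge0$ such that, for all entire $\phi$,*
$$Q_f(\phi)=\int|F|^2\,\Omega\,dA,\qquad\text{and}\qquad\Omega(z)\sim\frac{\beta}{\pi|z|^2}\,e^{-|z|^2/b}\quad(|z|\to\infty).$$

**PROOF.** The monomials are orthogonal on circles. Hence, for $t>0$,
$$\sum_x\xi_\phi(x)^2\frac{t^x}{x!}=\frac1{\pi t}\int|e^z\phi(z)|^2e^{-|z|^2/t}\,dA .$$
Multiply by $e^{-t}f(t)$, integrate in $t$, and replace $z$ by $c+z$. This gives the representation, with
$$\Omega(z)=\big|e^{c+(1-\tau_*)z}\big|^2\,\omega(|c+z|),\qquad \omega(r)=\int_a^b\frac{e^{-t-r^2/t}}{\pi t}f(t)\,dt .$$
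Taking $F=1$ shows that $\Omega$ is integrable, since the corresponding statistic is bounded by (3).

The substitution $s=1/t$ and Laplace's method give
$$\omega(r)\sim \frac{bf(b)}{\pi r^2}\,e^{-b-r^2/b}\qquad(r\to\infty).$$
Because $1-\tau_*=c/b$, the terms linear in $z$ cancel:
$$2c+2(1-\tau_*)\operatorname{Re}z-b-|c+z|^2/b=-h^2/b-|z|^2/b.\qquad\square$$

Let $Y>0$ be such that $Y^2/b$ is gamma distributed with shape $m$ and unit scale. Let $U$ be independent of $Y$ and uniform on $[0,2\pi]$. Let $B_m$ be the event $Y^2>bm/4$, whose probability tends to one. In polar coordinates, Lemma A.1 gives, uniformly over measurable $H\ge0$,
$$\int_{|z|^2>bm/4}|z|^{2m}H\,\Omega\,dA=\{1+o(1)\}\,\beta\,(m-1)!\,b^m\,E[H(Ye^{iU});B_m].\tag{15}$$

Let $p_m$ be the monic orthogonal polynomial for the weight $e^{-2\tau y}$ on $[-h,h]$, and let $\rho_m$ be its weighted norm. Its zeros lie in $(-h,h)$, and
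$$\phi^\tau_m(c+y)=e^{-\tau y}p_m(y)/\rho_m .$$

**LEMMA A.2.** *We have $\rho_m^2\sim\pi h(h/2)^{2m}$. Uniformly in $m$, as $|z|\to\infty$,*
$$p_m(z)=z^m\exp\Big\{-\frac{mh^2}{4z^2}+O\Big(\frac m{|z|^4}\Big)\Big\}\{1+O(|z|^{-1})\}.\tag{16}$$

**PROOF.** Put $J(z)=(z+\sqrt{z^2-h^2})/2$, with $J(z)\sim z$ at infinity. For a positive continuous weight $W$ on $[-h,h]$, Theorems 12.1.2 and 12.7.1 of Szegő (1975) show that $p_m/J^m$ converges uniformly on $|z|\ge2h$ and that
$$\rho_m^2\sim\pi h\Big(\frac h2\Big)^{2m}\exp\Big\{\frac1\pi\int_{-h}^h\frac{\log W(y)}{\sqrt{h^2-y^2}}\,dy\Big\}.$$
Here $\log W$ is odd, so the integral vanishes.

The functions $p_m/J^m$ are uniformly bounded on $|z|\ge2h$, are analytic there, and equal one at infinity. By Schwarz's lemma they are $1+O(1/|z|)$, uniformly in $m$. Finally, $\log\{J(z)/z\}=-h^2/(4z^2)+O(|z|^{-4})$. □

In particular,
$$\beta\,(m-1)!\,b^m/\rho_m^2\sim\lambda_m(f).\tag{17}$$

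**LEMMA A.3.** *The following hold for large $m$, uniformly over entire $\phi$.*

(i) $\operatorname{dist}(\phi,S_{m-1}^{\tau_*})^2\le CQ_{f_0}(\phi)/v_m$.

(ii) *If $f$ is as in Theorem 2.1 and $\phi$ vanishes at the $m$ zeros of $\phi_m^{\tau_*}$, then $Q_f(\phi)\ge\{1-o(1)\}\lambda_m(f)\|\phi\|^2$.*

**PROOF.** Take $\tau=\tau_*$, and let $y_1,\dots,y_m$ be the zeros of $p_m$. Let $\mu(r)$ be the mean of $|F(z)/z^m|^2$ on the circle $|z|=r$, where $r^2>bm/4$. By (15) and (17),
$$Q_f(\phi)\ge\{1-o(1)\}\,\lambda_m(f)\,E[\rho_m^2\mu(Y);B_m].\tag{18}$$

(i) Let $L\in\mathscr P_{m-1}$ interpolate $F$ at the $y_j$. Hermite's formula is
$$F(y)-L(y)=\frac{p_m(y)}{2\pi i}\oint_{|z|=r}\frac{F(z)\,dz}{p_m(z)(z-y)} .$$
By (16), $|p_m(z)|\ge r^m/C$ on the circle. Thus $|F-L|^2\le Cp_m^2\,\mu(r)$ on $[-h,h]$, and so
$$\operatorname{dist}(\phi,S_{m-1}^{\tau_*})^2\le C\rho_m^2\mu(r).$$
Insert this in (18), with $f=f_0$.

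(ii) Now $F=p_mG$ with $G$ entire. Put $P(z)=\prod_j(1-y_jz/r^2)$. On the circle, $|p_m(z)|=r^m|P(z)|$, so $\mu(r)$ is the mean of $|GP|^2$. For $y\in[-h,h]$, Cauchy's formula and the Cauchy–Schwarz inequality give
$$|G(y)P(y)|^2\le(1-h^2/r^2)^{-1}\mu(r).$$
We have $P(0)=1$. For $y\ne0$, $P(y)=p_m(w)/w^m$ with $w=r^2/y$ and $|w|\ge bm/4h$. Hence $P(y)=1+O(1/m)$ uniformly, by (16). It follows that
$$\|\phi\|^2\le\rho_m^2\max_{[-h,h]}G^2\le\{1+O(1/m)\}\,\rho_m^2\mu(r),$$
and (18) finishes the proof. □

**PROOF OF THEOREM 2.1.** *The lower bound.* The span of any orthonormal system of $m+1$ entire functions contains a unit vector $\phi$ that vanishes at the $m$ zeros of $\phi_m^{\tau_*}$. When $V_m(f)$ is finite, it is the trace on that span of the nonnegative quadratic form $Q_f(\cdot)-\langle f,\cdot\rangle^2$. By Lemma A.3(ii),
$$V_m(f)\ge Q_f(\phi)-\|f\|^2\ge\{1-o(1)\}\lambda_m(f).$$

*One basis function.* Fix $\eta\ge0$ and put $\delta=\tau_*-\tau$. Consider
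$$\psi_m(t)=\phi_m^\tau(t)\,e^{\eta(t-c)^2/m},\qquad\text{for which}\qquad F(z)=e^{\delta z+\eta z^2/m}\,p_m(z)/\rho_m .$$
On the disc $|z|^2\le bm/4$ we have $\rho_m^2|F|^2\le(bm/4)^me^{O(\sqrt m)}$. Since $\Omega$ is integrable and $e<4$, Stirling's formula and (17) show that the disc contributes $o(\lambda_m)$ to $Q_f(\psi_m)$. Outside the disc, (15)–(17) apply. Together they give
$$\frac{Q_f(\psi_m)}{\lambda_m(f)}=o(1)+\{1+o(1)\}\,E\Big[\exp\Big\{2\delta Y\cos U+\Big(\frac{2\eta Y^2}m-\frac{mh^2}{2Y^2}\Big)\cos2U\Big\};B_m\Big].\tag{19}$$

Suppose first that $\delta=0$. We have $Y^2/m\to b$ in probability. The integrand is uniformly integrable, because $Ee^{4\eta Y^2/m}=(1-4\eta b/m)^{-m}$ is bounded for large $m$. Hence
$$Q_f(\psi_m)\sim I_0\Big(2\eta b-\frac{h^2}{2b}\Big)\lambda_m(f).\tag{20}$$

Suppose next that $\delta\ne0$ and $\eta=0$. The coefficient of $\cos2U$ is bounded on $B_m$. Since $I_0(x)\asymp x^{-1/2}e^x$ for large $x$, the expectation in (19) has the order of
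$$E[Y^{-1/2}e^{2|\delta|Y};B_m].$$
This is of order at least $m^{-1/4}e^{2|\delta|\sqrt{bm}}$, because $P[Y^2\ge bm]\to1/2$. For the reverse bound, use $Y^{-1/2}\le Cm^{-1/4}$ on $B_m$ and $2Y\le\sqrt{bm}+Y^2/\sqrt{bm}$. The latter gives
$$Ee^{2|\delta|Y}\le e^{|\delta|\sqrt{bm}}\big(1-|\delta|\sqrt{b/m}\big)^{-m}\le Ce^{2|\delta|\sqrt{bm}}.$$

Now $V^\tau_m(f)=\sum_{k\le m}Q_f(\phi_k^\tau)+O(\|f\|^2)$. In both cases, with $\eta=0$, the sum is asymptotic to its last term. This proves (ii) and (iii).

*The best basis.* Take $\tau=\tau_*$ and $\eta=h^2/(4b^2)$. Then (20) gives $Q_f(\psi_k)\sim\lambda_k(f)$, and $\|\psi_k-\phi_k^{\tau_*}\|=O(1/k)$. Redefine $\psi_k=\phi^{\tau_*}_k$ for $k<k_0$. Choose $k_0$ so large that
$$\sum_k\|\psi_k-\phi_k^{\tau_*}\|^2\le1/4\qquad\text{and}\qquad k_0>2\eta b.$$
The second condition makes every $Q_f(\psi_k)$ finite, by Lemma A.1.

The operator $T$ defined by $T\phi_k^{\tau_*}=\psi_k$ differs from the identity by a Hilbert–Schmidt operator of norm at most $1/2$, so it is invertible. Orthonormalizing the $\psi_k$ therefore gives a complete basis $e_0,e_1,\dots$ of entire functions, which does not depend on $f$. Write
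$$\psi_m=\sigma_me_m+\sum_{k<m}c_{mk}\psi_k,\qquad\sigma_m>0 .$$
The sum has norm at most $\|\psi_m\|\le2$, so $\sum_kc_{mk}^2\le C$.

The vector $\psi_m'=(T^{-1})^*\phi_m^{\tau_*}$ is orthogonal to $\psi_k$ for $k\neq m$, and $\langle\psi'_m,\psi_m\rangle=1$. Hence $\sigma_m\ge1/\|\psi_m'\|$. Moreover, $\|\psi_m'\|\to1$, because $(T^{-1})^*-I$ is compact. Since $Q_f^{1/2}$ is a norm,
$$Q_f(e_m)^{1/2}\le\sigma_m^{-1}\Big[Q_f(\psi_m)^{1/2}+C\Big\{\sum_{k<m}Q_f(\psi_k)\Big\}^{1/2}\Big]\le\{1+o(1)\}\lambda_m(f)^{1/2}.$$
For this basis, $V_m(f)\le\sum_{k\le m}Q_f(e_k)\le\{1+o(1)\}\lambda_m(f)$. Together with the lower bound, this proves (i). □

**LEMMA A.4.** *Let $\xi_k^\tau$ be the statistic belonging to $\phi_k^\tau$. Then*
$$\sup_x|\xi_k^{\tau_*}(x)|\le C(k+1)2^{-k}v_k .$$
*For each $0\le\tau\le1$, we also have $\sup_fE_f[\xi^\tau_k(X)^4]=o(v_k^3)$, the supremum being over all densities on $[a,b]$.*

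**PROOF.** The function $\phi_k^\tau$ is $e^{\tau c}\rho_k^{-1}e^{-\tau t}$ times a monic polynomial with zeros in $[0,b]$. The coefficient of $t^j$ in that polynomial has modulus at most $\binom kjb^{k-j}$. For any $s>0$, the binomial theorem bounds (3) by $j!\,s^{-j}(1-\tau+s)^x$. Summing over $j$ and using Lemma A.2,
$$|\xi_k^\tau(x)|\le C(2/h)^k\,k!\,s^{-k}e^{bs}(1-\tau+s)^x .$$
The first claim is the case $s=\tau=\tau_*$.

For the second, take $s=(k/b)^{1/4}$. Then $E_f(1+s)^{4X}\le e^{b(1+s)^4}=e^{k+o(k)}$, so
$$E_f[\xi_k^\tau(X)^4]\le(2/h)^{4k}(k!)^3b^ke^{o(k)}=v_k^3\,(h/2b)^{2k}e^{o(k)}.$$
Since $h/2b\le1/4$, the claim follows. □

**LEMMA A.5.** *Fix $0\le\tau\le1$, $M>0$ and an integer $\nu\ge1$. For each large $m$ there is a function $g$ orthogonal to $S_m^\tau$ such that $\|g^{(\nu)}\|^2=M$ and, as $m\to\infty$,*
$$\|g\|^2=Mh^{2\nu}m^{-2\nu}\{1+O(m^{-2/3})\},\qquad\|g\|_\infty\to0 .$$

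**PROOF.** Write $t=c+h\cos\theta$ with $0\le\theta\le\pi$. Let $d\asymp m^{1/3}$ be odd, and put $l=m+2d+2\nu+1$. The Fejér-type kernel $D(\theta)=(\cos d\theta/\cos\theta)^2$ is a polynomial of degree $2d-2$ in $\cos\theta$. It satisfies
$$D\le d^2,\qquad\Delta^2:=\int_0^\pi D^2\,d\theta\asymp d^3,\qquad\int_0^\pi D^2\cos^2\theta\,d\theta\le\int_0^\pi D\,d\theta=\pi d .$$
Before scaling, take
$$g=e^{\tau h\cos\theta}\,\sin^{2\nu+1}\theta\;D(\theta)\cos l\theta .$$
The inner product of $g$ with an element of $S_m^\tau$ is the integral over $[0,\pi]$ of $\cos l\theta$ times a cosine polynomial of degree less than $l$. It therefore vanishes.

Each application of $d/dt=-(h\sin\theta)^{-1}d/d\theta$ lowers the power of $\sin\theta$ by at most two. Hence
$$h^\nu g^{(\nu)}=\pm l^\nu e^{\tau h\cos\theta}\sin^{\nu+1}\theta\;D(\theta)\cos(l\theta+\nu\pi/2)+O\Big(\sum_{i<\nu,\ i+j\le\nu}l^i|D^{(j)}|\Big).$$
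By Bernstein's inequality for trigonometric polynomials, the remainder has norm $O(l^{\nu-1}d\Delta)$.

Let $H=e^{2\tau h\cos\theta}\sin^j\theta$ with $j\ge1$ fixed. Then $H=1+2\tau h\cos\theta+O(\cos^2\theta)$, and $D$ is symmetric about $\pi/2$. Therefore
$$\int_0^\pi HD^2\,d\theta=\Delta^2+O(d).$$
One integration by parts gives, for any phase $\vartheta$,
$$\int_0^\pi HD^2\cos(2l\theta+\vartheta)\,d\theta=O(d\Delta^2/l).$$
Taking $j=4\nu+3$ and $j=2\nu+3$, we find that both $\|g\|^2$ and $(h/l)^{2\nu}\|g^{(\nu)}\|^2$ equal
$$\tfrac12h\Delta^2\{1+O(d^{-2}+d/l)\}.$$

Now scale $g$ so that $\|g^{(\nu)}\|^2=M$. Since $l=m\{1+O(m^{-2/3})\}$, the formula for $\|g\|^2$ follows. Finally, $\|g\|_\infty\le Cd^{1/2}\|g\|=O(m^{1/6-\nu})$. □

## REFERENCES

BARGMANN, V. (1961). On a Hilbert space of analytic functions and an associated integral transform, I. *Comm. Pure Appl. Math.* **14** 187–214.

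BROWN, L. D. and LOW, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24** 2524–2535.

BUTUCEA, C. and TSYBAKOV, A. B. (2008). Sharp optimality in density deconvolution with dominating bias, I and II. *Theory Probab. Appl.* **52** 24–39, 237–249.

COMTE, F. and GENON-CATALOT, V. (2015). Adaptive Laguerre density estimation for mixed Poisson models. *Electron. J. Stat.* **9** 1113–1149.

DONOHO, D. L. and JOHNSTONE, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81** 425–455.

FATHALLAH, H. (2026). Minimax rates for Poisson mixing density estimation under polynomial exposures. arXiv:2609.05567.

FILONOV, N. and PUSHNITSKI, A. (2006). Spectral asymptotics of Pauli operators and orthogonal polynomials in complex domains. *Comm. Math. Phys.* **264** 759–772.

FISHER, S. D. and MICCHELLI, C. A. (1980). The $n$-width of sets of analytic functions. *Duke Math. J.* **47** 789–801.

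HENGARTNER, N. W. (1997). Adaptive demixing in Poisson mixture models. *Ann. Statist.* **25** 917–928.

KIM, T. (2026). Poisson empirical Bayes via gamma-smoothed nonparametric maximum likelihood. arXiv:2605.03594.

LOH, W.-L. and ZHANG, C.-H. (1996). Global properties of kernel estimators for mixing densities in discrete exponential family models. *Statist. Sinica* **6** 561–578.

PUSHNITSKI, A. and ROZENBLUM, G. (2007). Eigenvalue clusters of the Landau Hamiltonian in the exterior of a compact domain. *Doc. Math.* **12** 569–586.

REBAFKA, T. and ROUEFF, F. (2015). Nonparametric estimation of the mixing density using polynomials. *Math. Methods Statist.* **24** 200–224.

ROUEFF, F. and RYDÉN, T. (2005). Nonparametric estimation of mixing densities for discrete distributions. *Ann. Statist.* **33** 2066–2108.

SZEGŐ, G. (1975). *Orthogonal Polynomials*, 4th ed. Amer. Math. Soc., Providence, RI.

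WALTER, G. (1985). Orthogonal polynomials estimators of the prior distribution of a compound Poisson distribution. *Sankhyā Ser. A* **47** 222–230.

WIDOM, H. (1964). Asymptotic behavior of the eigenvalues of certain integral equations, II. *Arch. Rational Mech. Anal.* **17** 215–229.

ZHANG, C.-H. (1995). On estimating mixing densities in discrete exponential family models. *Ann. Statist.* **23** 929–945.
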